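\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\baselineskip 0.22in

\title{\textbf{Convexity of the Kantorovich Function and Related Linear Matrix Inequalities from a Single Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Let $A$ be a positive definite matrix. Zhao proved that the function $(x^TAx)(x^TA^{-1}x)$ can be convex only if the condition number of $A$ is at most $3+2\sqrt2$. He showed that this bound suffices in two variables, and that smaller bounds suffice in more variables. Lin and Sinnamon later showed that $3+2\sqrt2$ is the exact threshold in every dimension $n\geq2$. We give a short, self-contained proof of this sharp theorem. The Hessian form is written as a weighted sum of squares, and both necessity and sufficiency are read from the signs of the weights. The same identity solves Zhao's semi-infinite linear matrix inequality over the whole parameter range in which he posed it.

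\section{Introduction}

Let $A$ be a real symmetric $n\times n$ matrix with eigenvalues $0<\lambda_1\leq\cdots\leq\lambda_n$ and condition number $\kappa(A)=\lambda_n/\lambda_1$. The Kantorovich function of $A$ is the quartic form
$$K(x)=(x^TAx)(x^TA^{-1}x),\qquad x\in R^n.$$
It takes its name from the inequality $4\lambda_1\lambda_nK(x)\leq(\lambda_1+\lambda_n)^2\|x\|^4$ (see \cite{HJ}). Zhao \cite{Z} asked whether $\kappa(A)$ decides the convexity of $K$, and obtained the following results.
\begin{itemize}
\item[(a)] For every $n$, convexity of $K$ implies $\kappa(A)\leq3+2\sqrt2$.
\item[(b)] For $n=2$, the converse holds.
\item[(c)] For $n=3$, the bound $\kappa(A)\leq2+\sqrt3$ is sufficient.
\item[(d)] For every $n$, the bound $\kappa(A)\leq\sqrt{5+2\sqrt6}$ is sufficient.
\end{itemize}
Most of the work in \cite{Z} goes into (c), whose proof examines the first six derivatives of a $3\times3$ determinant. A matrix such as $\mathrm{diag}(1,2,5)$ is not covered by any of the four statements.

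Lin and Sinnamon \cite{LS1} closed the gap. They characterized the convex products $(x^TAx)(x^TBx)$ of two positive definite forms, and their result shows that in every dimension
\begin{equation}\label{main}
K\textrm{ is convex}\quad\Longleftrightarrow\quad\kappa(A)\leq3+2\sqrt2 .
\end{equation}
This contains (a)--(d). Their method, which we describe from their later account \cite{LS2}, is to bound the one indefinite term of the Hessian by the other two:
\begin{equation}\label{LS}
2(x^TAh)(x^TBh)\geq-\left(\frac{\sqrt{k}-1}{\sqrt{k}+1}\right)^2\left[(x^TAx)(h^TBh)+(x^TBx)(h^TAh)\right],
\end{equation}
where $k=\kappa(B^{-1/2}AB^{-1/2})$. This is Lemma 2.2 of \cite{LS1}. In \cite{LS2} it is derived from a generalized Wielandt inequality. One passes to the plane spanned by $x$ and $h$, and compares the angles between these vectors in the two inner products by a monotonicity argument. Two extremal problems and the arithmetic--geometric mean inequality then lead to (\ref{LS}).

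The purpose of this paper is to prove (\ref{main}) without estimating anything. Once $A$ is diagonalized, two short expansions give the identity (\ref{identity}) below, and the only inequality needed for the Hessian is that squares are nonnegative. There are no determinants, angles or extremal problems, and no reduction to two dimensions. The identity also applies to a family of quartics larger than the Kantorovich functions, and so it solves the semi-infinite linear matrix inequality formulated in \cite{Z}.

The statement (\ref{main}) belongs to the authors cited above. The diagonal coordinates, the parameters $\Delta_{ij}$ and the test point $e_i+e_j$ are taken from \cite{Z}. Certifying convexity by a sum of squares is a standard idea, known as sos-convexity (see \cite{AP}). Our contribution is the explicit identity and the proof it gives, which we have not found in the literature.

Section 2 contains the proof of (\ref{main}). Section 3 treats the linear matrix inequalities, and Section 4 concludes.

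\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, and $e_1,\dots,e_n$ is the standard basis of $R^n$. For a symmetric matrix $M$, we write $M\succ0$ if it is positive definite and $M\succeq0$ if it is positive semi-definite. The sum $\sum_{i<j}$ runs over $1\leq i<j\leq n$.

\section{A necessary and sufficient condition for the convexity of $K(x)$}

Let $y$ be the coordinate vector of $x$ in an orthonormal eigenbasis of $A$. This change of variables does not affect convexity. It turns $K$ into $(\sum_i\lambda_iy_i^2)(\sum_j\lambda_j^{-1}y_j^2)$, that is, into
\begin{equation}\label{F}
F_\Delta(y)=\|y\|^4+\sum_{i<j}(\Delta_{ij}-2)\,y_i^2y_j^2
\end{equation}
with
\begin{equation}\label{Delta}
\Delta_{ij}=\frac{\lambda_j}{\lambda_i}+\frac{\lambda_i}{\lambda_j}\geq2 .
\end{equation}
Recall that $F_\Delta$ is convex if and only if
$$h^T\nabla^2F_\Delta(y)h=\frac{d^2}{dt^2}F_\Delta(y+th)\Big|_{t=0}$$
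is nonnegative for all $y,h\in R^n$.\\

\textbf{Lemma 2.1.} \emph{Let $F_\Delta$ be defined by (\ref{F}) with arbitrary real numbers $\Delta_{ij}$. For $y,h\in R^n$, put $s_{ij}=y_ih_j+y_jh_i$ and $d_{ij}=y_ih_j-y_jh_i$. Then}
\begin{equation}\label{identity}
h^T\nabla^2F_\Delta(y)h=12(y^Th)^2+\sum_{i<j}\left[\,3(\Delta_{ij}-2)\,s_{ij}^2+(6-\Delta_{ij})\,d_{ij}^2\,\right].
\end{equation}

\emph{Proof.} The second derivative of $(a+bt+ct^2)^2$ at $t=0$ is $2b^2+4ac$. Hence
\begin{align*}
\frac{d^2}{dt^2}\|y+th\|^4\Big|_{t=0}&=8(y^Th)^2+4\|y\|^2\|h\|^2=12(y^Th)^2+4\sum_{i<j}d_{ij}^2,\\
\frac{d^2}{dt^2}(y_i+th_i)^2(y_j+th_j)^2\Big|_{t=0}&=2s_{ij}^2+4y_iy_jh_ih_j=3s_{ij}^2-d_{ij}^2 .
\end{align*}
The first line uses Lagrange's identity $\|y\|^2\|h\|^2=(y^Th)^2+\sum_{i<j}d_{ij}^2$, and the second uses $4y_iy_jh_ih_j=s_{ij}^2-d_{ij}^2$. Multiply the second line by $\Delta_{ij}-2$, sum over $i<j$, and add the first line. $~~~~\Box$\\

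\textbf{Theorem 2.2.} \emph{Let $A\succ0$ be an $n\times n$ matrix, with $n$ arbitrary. Then $K(x)$ is convex if and only if $\kappa(A)\leq3+2\sqrt2$.}\\

\emph{Proof.} By (\ref{Delta}), every $\Delta_{ij}\geq2$. If also every $\Delta_{ij}\leq6$, then all terms of (\ref{identity}) are nonnegative, so $F_\Delta$ is convex. Conversely, fix $i<j$ and take $y=e_i+e_j$, $h=e_i-e_j$. The only nonzero square in (\ref{identity}) is then $d_{ij}^2=4$, so convexity forces $\Delta_{ij}\leq6$.

The function $t+1/t$ is strictly increasing on $[1,\infty)$ and equals $6$ at $t=3+2\sqrt2$. By (\ref{Delta}), all $\Delta_{ij}$ are therefore at most $6$ exactly when $\lambda_n/\lambda_1\leq3+2\sqrt2$. $~~~~\Box$\\

This completes the proof of (\ref{main}). It also proves (a)--(d), because $\sqrt{5+2\sqrt6}<2+\sqrt3<3+2\sqrt2$. The two-factor theorem of \cite{LS1} follows by a substitution.\\

\textbf{Corollary 2.3.} \emph{Let $A,B\succ0$ be $n\times n$ matrices, and let $C=B^{-1/2}AB^{-1/2}$. Then $(x^TAx)(x^TBx)$ is convex if and only if $\kappa(C)\leq17+12\sqrt2$.}\\

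\emph{Proof.} With $x=B^{-1/2}C^{-1/4}z$, the product becomes $(z^TC^{1/2}z)(z^TC^{-1/2}z)$. By Theorem 2.2, this is convex if and only if $\kappa(C)^{1/2}\leq3+2\sqrt2$. $~~~~\Box$\\

\textbf{Remark 2.4.} Sufficiency in Theorem 2.2 has a second, independent proof that uses no derivatives. Let $r=3+2\sqrt2$, so that $r^2+1=6r$, and suppose that $\kappa(A)\leq r$. Multiplying $A$ by a positive number does not change $K$, so we may assume $\lambda_1\lambda_n=1$. Then $1/r\leq\lambda_i^2\leq r$ for all $i$, and hence $rA-A^{-1}\succeq0$ and $rA^{-1}-A\succeq0$. Put $a=x^TAx$ and $b=x^TA^{-1}x$. The functions $u=\sqrt{ra-b}$ and $v=\sqrt{rb-a}$ are seminorms in $x$, so they are nonnegative and convex. From
$$u^4+v^4=6r(a^2+b^2)-4rab,\qquad u^2v^2=6rab-r(a^2+b^2),$$
we obtain
$$32r\,K(x)=u^4+6u^2v^2+v^4=\tfrac12(u+v)^4+\tfrac12(u-v)^4 .$$
The middle expression is nondecreasing in each of $u,v\geq0$, and the last one shows that it is convex in $(u,v)$. Its composition with $u(x)$ and $v(x)$ is therefore convex. The representation of this binary quartic by fourth powers is classical; see \cite{R} for convex binary forms.

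\section{Solving the semi-infinite linear matrix inequalities}

We now regard the $n(n-1)/2$ numbers $\Delta_{ij}=\Delta_{ji}\geq2$ as free parameters, which need not come from eigenvalues. Following \cite{Z}, let $H_n(\Delta,y)$ be the symmetric matrix with entries
$$(H_n)_{ii}=3y_i^2+\frac12\sum_{j\neq i}\Delta_{ij}y_j^2,\qquad (H_n)_{ij}=\Delta_{ij}y_iy_j\quad(i\neq j),$$
and consider the following system in the unknown $\Delta$:
\begin{equation}\label{LMI}
H_n(\Delta,y)\succeq0\quad\textrm{for all }y\in R^n .
\end{equation}
The technical core of \cite{Z} (Theorems 4.5 and 4.6 there) is that for $n=3$ every $\Delta\in[2,4]^3$ solves (\ref{LMI}). Lemma 2.1 gives the exact range for all $n$.\\

\textbf{Theorem 3.1.} \emph{Suppose that $\Delta_{ij}\geq2$ for all $i<j$. Then (\ref{LMI}) holds if and only if $\Delta_{ij}\leq6$ for all $i<j$.}\\

\emph{Proof.} Differentiating $F_\Delta(y)=\sum_iy_i^4+\sum_{i<j}\Delta_{ij}y_i^2y_j^2$ twice gives $\nabla^2F_\Delta(y)=4H_n(\Delta,y)$. Thus (\ref{LMI}) says that $F_\Delta$ is convex. The first paragraph of the proof of Theorem 2.2 now applies, since it uses only $\Delta_{ij}\geq2$. $~~~~\Box$\\

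The matrices called $M$, $P$ and $Q$ in Section 4 of \cite{Z} are $H_3(\omega,y)$ at $y=(1,\alpha,\beta)$, $(\alpha,1,\beta)$ and $(\alpha,\beta,1)$, where $\omega=(\Delta_{12},\Delta_{13},\Delta_{23})$. They are therefore positive semi-definite for all $\omega\in[2,6]^3$ and all real $\alpha,\beta$.

The hypothesis $\Delta_{ij}\geq2$ cannot be weakened to a smaller common lower bound when $n\geq3$. Indeed, if $\Delta_{12}=\Delta_{13}=6$, then at $y=\sqrt2e_1+e_2+e_3$ and $h=-\sqrt2e_1+e_2+e_3$ the right-hand side of (\ref{identity}) equals $12(\Delta_{23}-2)$.

\section{Conclusions}

The sharp convexity condition for the Kantorovich function is visible in the identity (\ref{identity}). The weights $3(\Delta_{ij}-2)$ are always nonnegative, and the weights $6-\Delta_{ij}$ are all nonnegative exactly when $\kappa(A)\leq3+2\sqrt2$. This gives the convexity theorems of \cite{Z}, the two-factor theorem of \cite{LS1}, and all solutions of (\ref{LMI}) with $\Delta_{ij}\geq2$. It also shows that a convex Kantorovich function is always sos-convex, meaning that $h^T\nabla^2K(x)h$ is a sum of squares of polynomials in $(x,h)$. General convex quartic forms in four or more variables need not have this property \cite{AP}. We have not considered products of three or more quadratic forms, for which \cite{LS1} gives a sufficient condition.

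\end{document}
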